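\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Euclidean near-optimality bounds for the Lanczos method\\ for Stieltjes functions over windows of iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\vec{A}$ be Hermitian positive definite with condition number $\kappa$, and suppose that $f(z)$ or $f(z)/z$ is Stieltjes. Chen and Persson showed that at a single iteration the Euclidean error of the Lanczos approximation to $f(\vec{A})\vec{b}$ exceeds the best error in the Krylov subspace by a factor whose worst case is $\frac12(\kappa^{1/2}+\kappa^{-1/2})$. We prove that, in exact arithmetic, at least one of any $d$ consecutive iterations has factor at most $\sqrt2+30\sqrt\kappa/d$. In particular, a factor independent of $\kappa$ recurs every $O(\sqrt\kappa)$ iterations. For $d\le\kappa/1000$ the bound is optimal apart from the number $30$. We also show that as $d\to\infty$ the best possible bound tends to exactly $\sqrt{1+\rho^2}<\sqrt2$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
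\end{abstract}

\section{Introduction}

Let $\vec{A}\in\C^{n\times n}$ be Hermitian positive definite, with condition number $\kappa=\lambda_{\max}/\lambda_{\min}$, and let $\vec{b}\in\C^n$. Linear systems, Gaussian sampling and fractional diffusion all lead to vectors of the form $f(\vec{A})\vec{b}$; see the survey \cite{survey}. The standard way to approximate such a vector is the Lanczos method for matrix functions (Lanczos-FA). Its $k$-th iterate is
\[
\vec{f}_k:=\vec{V}_kf(\vec{T}_k)\vec{V}_k^*\vec{b},\qquad \vec{T}_k:=\vec{V}_k^*\vec{A}\vec{V}_k,
\]
where the columns of $\vec{V}_k$ form an orthonormal basis of $\Kry_k:=\operatorname{span}\{\vec{b},\vec{A}\vec{b},\dots,\vec{A}^{k-1}\vec{b}\}$. We assume exact arithmetic throughout.

In experiments, $\vec{f}_k$ is usually within a small constant factor of the best approximation from $\Kry_k$ \cite{ACGMM,Schweitzer}. In the worst case, a single iterate can lose a factor of order $\sqrt\kappa$ \cite{CP}. This paper determines how long such a loss can last, for Stieltjes functions in the Euclidean norm.

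\subsection{Near-optimality of Lanczos-FA}

The optimality ratio at step $k\ge1$ is
\[
C_k=C_k(f,\vec{A},\vec{b}):=\frac{\|f(\vec{A})\vec{b}-\vec{f}_k\|_2}{\min_{\vec{x}\in\Kry_k}\|f(\vec{A})\vec{b}-\vec{x}\|_2},
\]
with $0/0$ read as $1$. The first guarantees of this kind beyond $f(z)=1/z$, for the exponential \cite{DGK} and for certain rational functions \cite{ACGMM}, compare $\vec{f}_k$ with a smaller Krylov subspace and so do not bound $C_k$ itself.

A \emph{Stieltjes function} has the form $\int_0^\infty(z+t)^{-1}\dd\mu_0(t)$, where $\mu_0$ is a positive measure on $[0,\infty)$ and $\int(1+t)^{-1}\dd\mu_0(t)<\infty$. As in \cite{CP}, let $\mathcal{S}$ be the set of $f$ for which $f(z)$ or $f(z)/z$ is Stieltjes. Examples are $1/z$, $z^{\pm1/2}$ and $\log(1+z)$. Schweitzer \cite{Schweitzer} proved that $C_k\le1+\kappa^2$ on $\mathcal{S}$, and conjectured from experiments that the true bound is $O(1)$. Chen and Persson then found the exact worst case for each norm $\|\vec{x}\|_{\vec{A}^\alpha}=(\vec{x}^*\vec{A}^\alpha\vec{x})^{1/2}$. The Euclidean case of their result is as follows.

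\begin{theorem*}[{\cite[Theorems 1 and 2]{CP}}]
If $f\in\mathcal{S}$ and $\vec{A}$ is Hermitian positive definite with condition number $\kappa$, then for all $\vec{b}$ and $k\ge1$,
\begin{equation}\label{eq:CP}
C_k\le\tfrac12\big(\kappa^{1/2}+\kappa^{-1/2}\big).
\end{equation}
For each $k$ and $\kappa$, no smaller constant is valid.
\end{theorem*}

This rules out an $O(1)$ bound at every step. However, the hard vector $\vec{b}$ in \cite{CP} is tailored to one value of $k$, and the theorem leaves open whether an instance can be hard at many steps in a row.

Guarantees that hold at \emph{some} step have a precedent for linear systems. Chen and Meurant \cite{CM} show that the smallest residual of the full orthogonalization method up to step $k$ is at most $\sqrt{k+1}$ times the optimal residual at step $k$. Our results concern errors, apply to all of $\mathcal{S}$, and have factors that decrease as more steps are considered.

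\subsection{Our results}

The main theorem, proved in Section~\ref{sec:upper}, says that a window of $d$ steps reduces the $\sqrt\kappa$ in \eqref{eq:CP} by a factor of order $d$, down to a floor of $\sqrt2$.

\begin{theorem}\label{thm:main}
Let $f\in\mathcal{S}$, let $\vec{A}$ be Hermitian positive definite with condition number $\kappa$, and let $\vec{b}\in\C^n$. For all integers $m,d\ge1$,
\[
\min_{m\le k<m+d}C_k\le\sqrt2+\frac{30\sqrt\kappa}{d}.
\]
\end{theorem}

The iterate is the unmodified $\vec{f}_k$, and it is compared with the best vector in the same space $\Kry_k$. Taking $d=1$ gives \eqref{eq:CP} up to an absolute constant. Taking $d\ge\sqrt\kappa$ gives a bound that depends on none of $f$, $\vec{A}$, $\vec{b}$ and $m$. For longer windows we can go below $\sqrt2$. Write
\[
\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]

\begin{theorem}\label{thm:long}
In the setting of Theorem~\ref{thm:main}, suppose that $\kappa>1$ and $d>d_0+1$, where $d_0:=(1-\rho^2)^{-1}\log(16\kappa^{10}\rho^{-16})$. Then
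\[
\min_{m\le k<m+d}C_k^2\le1+\rho^2\,\frac{d-1}{d-1-d_0}.
\]
\end{theorem}

Here $d_0\sim\frac52\sqrt\kappa\log\kappa$ as $\kappa\to\infty$. In Section~\ref{sec:lower} we show that both theorems are sharp already for $f(z)=1/z$, where Lanczos-FA is the conjugate gradient method.

\begin{theorem}\label{thm:lower}
Let $f(z)=1/z$, $\kappa>1$ and $d\ge1$.
\begin{enumerate}
\item[(a)] There are a positive definite $\vec{A}$ of order $d+2$ with condition number $\kappa$ and a vector $\vec{b}$ such that $C_k\ge\sqrt{1+\rho^2}$ for $k=1,\dots,d$.
\item[(b)] If $d\le\kappa/1000$, there are such $\vec{A}$ and $\vec{b}$ with $C_k\ge\sqrt2+\sqrt\kappa/(72d)$ for $k=1,\dots,d$.
\end{enumerate}
\end{theorem}

To summarize, let $\Gamma(\kappa,d)$ be the supremum of $\min_{m\le k<m+d}C_k$ over all $f\in\mathcal{S}$, $\vec{b}$, $m$, and positive definite $\vec{A}$ of any order with condition number $\kappa$. The constant in \eqref{eq:CP} is $\Gamma(\kappa,1)$. Our theorems give
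\[
\frac{\sqrt\kappa}{72\,d}\le\Gamma(\kappa,d)-\sqrt2\le\frac{30\sqrt\kappa}{d}\quad\Big(d\le\frac{\kappa}{1000}\Big),
\qquad
\lim_{d\to\infty}\Gamma(\kappa,d)=\sqrt{1+\rho^2}.
\]
Thus windows of length of order $\sqrt\kappa$ are necessary and sufficient for a bound independent of $\kappa$. However long the windows are, no constant below $\sqrt2$ works for all $\kappa$.

The theorems do not identify the good step, and they do not assert that most steps are good. We have not optimized the numerical constants; Theorem~\ref{thm:main} can be smaller than \eqref{eq:CP} only when $d>60$.

\begin{remark}[Other norms]\label{rem:norms}
By equivalence of norms, the optimality ratio in the $\vec{A}^\alpha$-norm is at most $\kappa^{|\alpha|/2}C_k$. For $\alpha<1/2$ the single-step bound of \cite{CP} has order $\kappa^{(1-\alpha)/2}$, and Theorem~\ref{thm:main} lowers this to $O(\kappa^{|\alpha|/2})$ at some step of every window with $d\ge\sqrt\kappa$. A bound independent of $\kappa$ cannot hold for all $\alpha$: it fails for $\alpha=2$ (Remark~\ref{rem:residual}). We do not determine the sharp behavior for $\alpha\ne0$.
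\end{remark}

\subsection{Comparison of analysis strategies}

The proofs in \cite{Schweitzer,CP} treat each step separately. They split the error into the optimal error and an excess lying in $\Kry_k$, and bound the second part by the first. We use the same splitting, written in Lanczos coordinates as in \cite{Schweitzer}, and the integral form of the error from \cite{FGS}. We also use the alternating choice of signs for the Lanczos vectors by which Druskin \cite{Druskin} and Frommer \cite{Frommer} proved monotone convergence.

The new ingredient is a potential that links successive steps. For $f(z)=1/z$, the error at step $k$ is a multiple of column $k$ of $\vec{J}^{-1}$, where $\vec{J}$ is the full Lanczos matrix. The excess is the part of that column above the diagonal, and the optimal error is the rest. Consider the squared Frobenius norm of the block of $\vec{J}^{-1}$ with rows $i<k$ and columns $j\ge k$. As $k$ increases by one, the block loses the entries of column $k$ above the diagonal and, by symmetry, gains those below it. It therefore shrinks whenever the excess is larger than the optimal error, that is, whenever $C_k>\sqrt2$.

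For general $f\in\mathcal{S}$ the error is a mixture of resolvent columns. The mixing measure changes with $k$, and this destroys the symmetry. We show that two moments of the measures involved absorb the whole effect of the change (Lemma~\ref{lem:growth}).

\subsection{Notation}

Rescaling $\vec{A}$ and the argument of $f$ preserves $\mathcal{S}$, so in the upper bounds we take $\lambda_{\min}=1$, $\lambda_{\max}=\kappa$ and $\|\vec{b}\|_2=1$. Every $f\in\mathcal{S}$ can be written as
\begin{equation}\label{eq:rep}
f(z)=f(1)\pm\int_0^\infty\Big(\frac1{z+t}-\frac1{1+t}\Big)\dd\mu(t),\qquad \mu\ge0,\quad\int_0^\infty\frac{\dd\mu(t)}{(1+t)^2}<\infty.
\end{equation}
Indeed, take the plus sign and $\mu=\mu_0$ if $f$ is Stieltjes, and the minus sign and $\mathrm{d}\mu=t\dd\mu_0$ if $f(z)/z$ is. The proofs use only \eqref{eq:rep}, so they also cover $f(z)=\log z$.

Let $M$ be the largest dimension attained by the spaces $\Kry_k$. If $k\ge M$ or $\mu=0$, then $\vec{f}_k$ is exact and $C_k=1$. Hence we assume $\mu\ne0$ and consider only steps $1\le k<M$.

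Coordinates are numbered from $0$, and $\vec{e}_j$ is the $j$-th coordinate vector. Let $\vec{V}=[\vec{v}_0,\dots,\vec{v}_{M-1}]$ hold the Lanczos vectors, with $\vec{v}_0=\vec{b}$. Choose their signs so that the real tridiagonal matrix $\vec{J}=\vec{V}^*\vec{A}\vec{V}$ has entries $\vec{J}_{j-1,j}=-\beta_j<0$. Then $\vec{T}_k$ is the principal submatrix of $\vec{J}$ on the indices $0,\dots,k-1$. Let $\vec{S}_k$ be the one on $k,\dots,M-1$. All these matrices have spectrum in $[1,\kappa]$, and
\[
\beta_j\le\big\|\vec{J}-\tfrac{\kappa+1}2\vec{I}\big\|_2\le\tfrac{\kappa-1}2.
\]
We abbreviate $\vec{J}+t\vec{I}$ to $\vec{J}+t$. Empty determinants equal $1$, and all integrals are over $t\in[0,\infty)$.

\section{The upper bound}\label{sec:upper}

We first express $C_k$ through two positive sequences. Lemma~\ref{lem:energy} then limits how long the optimal error can stagnate, and Lemmas~\ref{lem:growth} and~\ref{lem:potential} provide a potential that falls with the optimal error as long as $C_k$ stays above $\sqrt2$. Theorems~\ref{thm:main} and~\ref{thm:long} follow by counting steps.

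We begin with classical formulas for the inverse of a tridiagonal matrix; see \cite{Meurant}. For $t\ge0$ and $0\le k<M$, define the positive functions
\[
u_k(t):=\frac{\det(\vec{T}_k+t)}{\beta_1\cdots\beta_k},\qquad
w_k(t):=\beta_1\cdots\beta_k\,\frac{\det(\vec{S}_{k+1}+t)}{\det(\vec{J}+t)}.
\]
Cramer's rule gives
\begin{equation}\label{eq:green}
[(\vec{J}+t)^{-1}]_{ik}=u_iw_k\quad(i\le k),\qquad
\beta_k[(\vec{T}_k+t)^{-1}]_{i,k-1}=\frac{u_i}{u_k}\quad(i<k).
\end{equation}
Put $G_k:=u_kw_k$ and, when $k+1<M$, put $\xi_k:=w_{k+1}/w_k$ and $\eta_k:=u_k/u_{k+1}$. The expansion
\[
\det(\vec{J}+t)=\det(\vec{T}_{k+1}+t)\det(\vec{S}_{k+1}+t)-\beta_{k+1}^2\det(\vec{T}_k+t)\det(\vec{S}_{k+2}+t)
\]
says that $\beta_{k+1}(u_{k+1}w_k-u_kw_{k+1})=1$, or equivalently
\begin{equation}\label{eq:wronski}
\xi_k\eta_k=1-\frac1{\beta_{k+1}u_{k+1}w_k}.
\end{equation}
The functions $G_k$, $\xi_k/\beta_{k+1}$ and $\eta_k/\beta_{k+1}$ are diagonal entries of $(\vec{J}+t)^{-1}$, $(\vec{S}_{k+1}+t)^{-1}$ and $(\vec{T}_{k+1}+t)^{-1}$, respectively. Each is therefore a convex combination of functions $(t+\theta)^{-1}$ with $\theta\in[1,\kappa]$. It follows that $(t+\kappa)G_k\ge1$ and that, for $\varphi\in\{G_k,\xi_k,\eta_k\}$,
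\begin{equation}\label{eq:mono}
\varphi\text{ and }(t+\kappa)\varphi\text{ are nonincreasing},\qquad (t+1)\varphi\text{ is nondecreasing}.
\end{equation}

For $1\le k<M$ we introduce two measures and their total masses:
\[
\mathrm{d}\sigma_k:=w_k\dd\mu,\qquad \mathrm{d}\omega_k:=\frac{\kappa}{t+\kappa}\,\frac{\mathrm{d}\mu}{u_k},\qquad
y_k:=\int\mathrm{d}\sigma_k,\qquad r_k:=\int\mathrm{d}\omega_k.
\]
Both densities are $O((1+t)^{-2})$, so $y_k$ and $r_k$ are finite and positive. From the definitions,
\begin{equation}\label{eq:densities}
\sigma_{k+1}=\xi_k\sigma_k,\qquad\omega_{k+1}=\eta_k\omega_k,\qquad\sigma_k=\frac{(t+\kappa)G_k}{\kappa}\,\omega_k.
\end{equation}

\begin{lemma}\label{lem:error}
For $1\le k<M$,
\begin{equation}\label{eq:error}
f(\vec{A})\vec{b}-\vec{f}_k=\pm\vec{V}\varsigma_k(\vec{J})\vec{e}_k,\qquad \varsigma_k(z):=\int\frac{\dd\mu(t)}{u_k(t)(z+t)}.
\end{equation}
The squared optimal error is $Y_k$ and the squared Lanczos-FA error is $D_k+Y_k$, where
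\[
Y_k:=\sum_{j=k}^{M-1}y_j^2,\qquad D_k:=\sum_{i=0}^{k-1}\Big(\int\frac{u_i}{u_k}\dd\sigma_k\Big)^2.
\]
In particular, $C_k^2=1+D_k/Y_k$.
\end{lemma}

\begin{proof}
Let $\vec{x}$ be $(\vec{T}_k+t)^{-1}\vec{e}_0$ padded with zeros. By \eqref{eq:green}, $(\vec{J}+t)\vec{x}=\vec{e}_0-\vec{e}_k/u_k$. So the Lanczos-FA error for $(z+t)^{-1}$ is $\vec{V}(\vec{J}+t)^{-1}\vec{e}_k/u_k$. The error is linear in the function and vanishes for constants, so \eqref{eq:rep} gives \eqref{eq:error}.

By \eqref{eq:green}, entry $j\ge k$ of $\varsigma_k(\vec{J})\vec{e}_k$ is $y_j$, and entry $i<k$ is $\int(u_i/u_k)\dd\sigma_k$. Subtracting a vector in $\Kry_k$ changes the entries $i<k$ arbitrarily and leaves the others fixed.
\end{proof}

For a finite positive measure $\nu\ne0$, let $\av{\varphi}{\nu}:=\int\varphi\dd\nu/\int\mathrm{d}\nu$. We will use Chebyshev's integral inequality in the following form. If $\varphi$ and $\psi$ are positive and nonincreasing on $[0,\infty)$, then
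\begin{equation}\label{eq:cheb}
\av{\varphi}{\nu}\le\av{\varphi}{\psi\nu}.
\end{equation}
To see this, integrate $(\varphi(s)-\varphi(t))(\psi(s)-\psi(t))\ge0$ against $\nu\otimes\nu$. Now set
\[
h(t):=\frac1{1+t},\qquad H_k:=\av{h}{\omega_k},\qquad\Omega_k:=y_kr_k.
\]
For $f(z)=1/z$, the number $\Omega_k$ is the squared $\vec{A}$-norm of the error. Inequality \eqref{eq:HS} below extends the formula of Hestenes and Stiefel \cite{HS} for its decrease in one step.

\begin{lemma}\label{lem:energy}
For $1\le k\le k+\ell<M$,
\[
\text{(a)}\ \ \Omega_k\le\kappa Y_k,\qquad
\text{(b)}\ \ D_k\le H_k\Omega_k,\qquad
\text{(c)}\ \ \ell^2\,\Omega_{k+\ell}\le\frac\kappa2\,Y_k.
\]
\end{lemma}

\begin{proof}
(a) Since $(t+\kappa)G_k\ge1$, \eqref{eq:densities} gives $r_k\le\kappa y_k$. Hence $\Omega_k\le\kappa y_k^2\le\kappa Y_k$.

(b) The function $\varsigma_k$ is positive and decreasing, and $\vec{e}_k^\T\varsigma_k(\vec{J})\vec{e}_k=y_k$. Therefore
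\[
D_k+Y_k=\vec{e}_k^\T\varsigma_k(\vec{J})^2\vec{e}_k\le y_k\,\varsigma_k(1)
=y_k\int\frac{t+\kappa}{\kappa(t+1)}\dd\omega_k\le\Omega_k\Big(\frac1\kappa+H_k\Big).
\]
Now apply (a).

(c) Let $k\le j<k+\ell$. By \eqref{eq:mono} and \eqref{eq:densities}, the density of $\xi_j\sigma_j$ with respect to $\omega_j$ is nonincreasing. Using \eqref{eq:cheb} and then \eqref{eq:wronski},
\begin{align*}
\frac{\Omega_{j+1}}{\Omega_j}=\av{\xi_j}{\sigma_j}\av{\eta_j}{\omega_j}
&\le\av{\xi_j}{\sigma_j}\av{\eta_j}{\xi_j\sigma_j}=\av{\xi_j\eta_j}{\sigma_j}\\
&=1-\frac1{\beta_{j+1}y_j}\int\frac{\mathrm{d}\mu}{u_{j+1}}\le1-\frac{r_{j+1}}{\beta_{j+1}y_j}.
\end{align*}
Rearranging and dividing by $\Omega_{j+1}=y_{j+1}r_{j+1}$ gives
\begin{equation}\label{eq:HS}
\frac1{\Omega_{j+1}}-\frac1{\Omega_j}\ge\frac1{\beta_{j+1}y_jy_{j+1}}\ge\frac2{\kappa\,y_jy_{j+1}}.
\end{equation}
Sum over $j$. By the Cauchy--Schwarz inequality, $\sum_jy_jy_{j+1}\le Y_k$ and $\sum_j(y_jy_{j+1})^{-1}\ge\ell^2/Y_k$. Hence $1/\Omega_{k+\ell}\ge2\ell^2/(\kappa Y_k)$.
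\end{proof}

The next lemma is the key step. It compares the excess at consecutive steps, after normalization by
\[
N_k:=\Big(\int h\dd\sigma_k\Big)\Big(\int h^3\dd\omega_k\Big).
\]

\begin{lemma}\label{lem:growth}
For $1\le k<M$ we have $H_k^4\Omega_k\le N_k\le\Omega_k$. If also $k+1<M$, then
\[
\frac{D_{k+1}}{N_{k+1}^2}\le\frac{D_k+y_k^2}{N_k^2}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$ from $\sigma_k,\omega_k,\xi_k,\eta_k$ and $G_k$. The quotient $N_k/\Omega_k=\av{h}{\sigma}\av{h^3}{\omega}$ is at most $1$, because $h\le1$. It is at least $H_k^4$, because $\av{h}{\sigma}\ge H_k$ by \eqref{eq:mono}, \eqref{eq:densities} and \eqref{eq:cheb}, and $\av{h^3}{\omega}\ge H_k^3$ by Jensen's inequality.

Let $\theta_1,\dots,\theta_k$ be the eigenvalues of $\vec{T}_k$, and let $c_j$ be $\beta_k$ times the last entry of a real unit eigenvector for $\theta_j$. Put $\gamma_j(t):=(t+\theta_j)^{-1}$, and also $\gamma_0:=1$ and $c_0:=1$. By \eqref{eq:green}, the vector $(u_i/u_k)_{i<k}$ has coordinates $c_1\gamma_1,\dots,c_k\gamma_k$ in this eigenbasis. Moreover, $(u_i/u_{k+1})\,\sigma_{k+1}=(u_i/u_k)\,\xi\eta\,\sigma$ for $i\le k$. Therefore
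\[
D_k+y_k^2=\sum_{j=0}^kc_j^2\Big(\int\gamma_j\dd\sigma\Big)^2,\qquad
D_{k+1}=\sum_{j=0}^kc_j^2\Big(\int\gamma_j\,\xi\eta\dd\sigma\Big)^2,
\]
where the terms $j=0$ come from the coordinate $i=k$. It suffices to prove that $\av{\xi\eta}{\gamma_j\sigma}\le N_{k+1}/N_k$ for every $j$.

Each $h/\gamma_j$ is nonincreasing, since the eigenvalues of $\vec{T}_k$ are at least $1$. The density of $h^3\omega$ with respect to $h\xi\sigma$ is
\[
\frac{\kappa}{[(t+1)\xi]\,[(t+1)G]\,(t+\kappa)},
\]
which is nonincreasing by \eqref{eq:mono}. Two applications of \eqref{eq:cheb} now give
\[
\av{\xi\eta}{\gamma_j\sigma}\le\av{\xi\eta}{h\sigma}=\av{\xi}{h\sigma}\av{\eta}{h\xi\sigma}\le\av{\xi}{h\sigma}\av{\eta}{h^3\omega}=\frac{N_{k+1}}{N_k},
\]
where the last equality follows from \eqref{eq:densities}.
\end{proof}

Fix $K>0$, and call step $k$ \emph{$K$-bad} if $C_k^2\ge1+K$. Such a step satisfies $k<M$ and $D_k\ge KY_k$. Define
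\[
Q_k:=\frac{KD_kY_k}{N_k^2},\qquad F_k:=\frac{KY_k}{\Omega_k},\qquad \tau_k:=\log\frac{Y_k}{Y_{k+1}}>0,
\]
the last only for $k+1<M$. Our potential is $Q_k$. For $f(z)=1/z$ it is $K$ times the squared Frobenius norm described in the introduction.

\begin{lemma}\label{lem:potential}
If step $k$ is $K$-bad, then
\begin{equation}\label{eq:range}
\frac K\kappa\le F_k\le\min\big\{Q_k^{1/2},\,Q_k^{-1/6}\big\}.
\end{equation}
If also $k+1<M$, then
\begin{equation}\label{eq:drop}
\log\frac{Q_{k+1}}{Q_k}\le\Phi(\tau_k),\qquad\Phi(\tau):=\log\Big(1+\frac{1-e^{-\tau}}K\Big)-\tau.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:energy}(a) gives $F_k\ge K/\kappa$. Since the step is $K$-bad, Lemma~\ref{lem:energy}(b) gives $F_k\le D_k/\Omega_k\le H_k$. Write $Q_k=F_k\,(D_k/\Omega_k)\,(\Omega_k/N_k)^2$. The last factor lies in $[1,H_k^{-8}]$ by Lemma~\ref{lem:growth}, so
\[
F_k^2\le Q_k\le H_k^{-6}\le F_k^{-6}.
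\]
This proves \eqref{eq:range}. Lemma~\ref{lem:growth} also gives $Q_{k+1}/Q_k\le(1+y_k^2/D_k)e^{-\tau_k}$. Since $y_k^2/D_k\le y_k^2/(KY_k)=(1-e^{-\tau_k})/K$, we obtain \eqref{eq:drop}.
\end{proof}

By \eqref{eq:range}, $F_k$ is small when the potential is far from $1$ in either direction. By Lemma~\ref{lem:energy}(c), the optimal error must then fall quickly. The times spent at the different levels of the potential are thus bounded by two geometric series, which is why no factor $\log\kappa$ appears in Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I=\{m,\dots,m+d-1\}$ and $K=\min_{k\in I}C_k^2-1$. We may assume $K>1$. Every step in $I$ is $K$-bad. Put $\delta:=1-1/K\in(0,1)$ and $\zeta_k:=-\log Q_k$. Since $\Phi(\tau)\le\tau/K-\tau=-\delta\tau$, \eqref{eq:drop} gives
\begin{equation}\label{eq:zeta}
\zeta_{k+1}-\zeta_k\ge\delta\tau_k>0\qquad(k,k+1\in I).
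\end{equation}
Partition $I$ into the sets
\[
I_j:=\{k\in I:\ 2\delta j\le\zeta_k<2\delta(j+1)\},\qquad j\in\mathbb{Z}.
\]
By \eqref{eq:zeta}, a nonempty $I_j$ is an interval $\{k,\dots,k+\ell\}$, and $Y_k\le e^2Y_{k+\ell}$. Lemma~\ref{lem:energy}(c) and \eqref{eq:range} give, respectively,
\[
\ell^2\le\frac{e^2}2\,\frac\kappa K\,F_{k+\ell},\qquad 1\le\frac\kappa K\,F_{k+\ell}.
\]
As $1+e/\sqrt2<3$, it follows that $|I_j|=\ell+1\le3\sqrt{\kappa/K}\,F_{k+\ell}^{1/2}$. By \eqref{eq:range} again,
\[
F_{k+\ell}^{1/2}\le
\begin{cases}
e^{-\zeta_{k+\ell}/4}\le e^{-\delta j/2},&j\ge0,\\
e^{\zeta_{k+\ell}/12}\le e^{\delta(j+1)/6},&j<0.
\end{cases}
\]
We sum over $j$ and use $(1-e^{-x})^{-1}\le1+1/x$ for $x>0$:
\[
d\le3\sqrt{\frac\kappa K}\Big(2+\frac8\delta\Big)\le\frac{30}{\delta}\sqrt{\frac\kappa K}=\frac{30\sqrt\kappa}{K^{1/2}-K^{-1/2}}.
\]
Finally, $x\mapsto\sqrt{1+x^2}$ is $1$-Lipschitz, so
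\[
\min_{k\in I}C_k-\sqrt2=\sqrt{1+K}-\sqrt2\le K^{1/2}-1\le K^{1/2}-K^{-1/2}\le\frac{30\sqrt\kappa}d.\qedhere
\]
\end{proof}

To go below $\sqrt2$ we need to know that the optimal error eventually decays at least at the Chebyshev rate, starting from any step. The argument is the one used by Demko, Moss and Smith \cite{DMS} for inverses of band matrices.

\begin{lemma}\label{lem:decay}
For $1\le k\le k+\ell<M$ we have $Y_{k+\ell}\le16\kappa^2\rho^{2\ell}Y_k$.
\end{lemma}

\begin{proof}
Assume $\ell\ge1$. Write $\vec{S}=\vec{S}_{k+1}$, and let $\vec{e}$ be the first coordinate vector of the same size. The vector $\vec{w}=(w_j)_j$ solves $(\vec{J}+t)\vec{w}=\vec{e}_0$, and rows $k+1,\dots,M-1$ of this system give
\[
(w_{k+1},\dots,w_{M-1})^\T=\beta_{k+1}w_k(\vec{S}+t)^{-1}\vec{e}.
\]
Let $p$ be the Chebyshev polynomial of degree $\ell-1$ for $[1,\kappa]$, scaled so that $p(-t)=1$. Since $t\ge0$, we have $|p|\le2\rho^{\ell-1}$ on $[1,\kappa]$. The function $(1-p(z))/(z+t)$ is a polynomial of degree less than $\ell-1$, and $\vec{S}$ is tridiagonal. So $(\vec{S}+t)^{-1}\vec{e}$ and $p(\vec{S})(\vec{S}+t)^{-1}\vec{e}$ differ only in their first $\ell-1$ entries. Hence
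\[
\Big(\sum_{j\ge k+\ell}w_j^2\Big)^{1/2}\le(\kappa-1)\rho^{\ell-1}w_k=(\sqrt\kappa+1)^2\rho^\ell w_k\le4\kappa\rho^\ell w_k.
\]
Integrating against $\mu$ and using Minkowski's inequality gives $Y_{k+\ell}^{1/2}\le4\kappa\rho^\ell y_k\le4\kappa\rho^\ell Y_k^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Define $I$ and $K$ as in the proof of Theorem~\ref{thm:main}. We may assume $K>\rho^2$. Let $\tau_*:=-2\log\rho$. The function $\Phi$ is concave on $[0,\infty)$, and
\[
\Phi(\tau_*)=\log\Big(1-(1-\rho^2)\Big(1-\frac{\rho^2}K\Big)\Big),\qquad
\Phi'(\tau_*)=\frac{\rho^2}{K+1-\rho^2}-1\in(-1,0).
\]
Lemma~\ref{lem:decay} gives $\sum_{k=m}^{m+d-2}(\tau_k-\tau_*)\ge-\log(16\kappa^2)$. Bounding $\Phi$ by its tangent at $\tau_*$ and summing \eqref{eq:drop}, we get
\[
\log\frac{Q_{m+d-1}}{Q_m}\le-(d-1)(1-\rho^2)\Big(1-\frac{\rho^2}K\Big)+\log(16\kappa^2).
\]
By \eqref{eq:range}, $(K/\kappa)^2\le Q_k\le(\kappa/K)^6$ for $k\in I$. The left side is therefore at least $-8\log(\kappa/K)\ge-8\log(\kappa/\rho^2)$. Consequently $(d-1)(1-\rho^2/K)\le d_0$, that is, $K\le\rho^2(d-1)/(d-1-d_0)$.
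\end{proof}

\section{The lower bound}\label{sec:lower}

The hard instances in \cite{CP} are specified through the spectral weights of $\vec{b}$, which is convenient for controlling one step. To control $d$ steps at once, we prescribe the inverse of the Lanczos matrix instead. Its columns will decay geometrically away from the diagonal, at one rate upwards and at another rate downwards.

\begin{lemma}\label{lem:family}
Let $d\ge1$ and $0<q<1<x$ with $qx\le1$. There is a real positive definite tridiagonal matrix $\vec{J}$ of order $d+1$ with condition number
\begin{equation}\label{eq:cond}
\kappa(\vec{J})\le(qx)^{-d}\,\frac{1+\sqrt q}{1-\sqrt q}\cdot\frac{\sqrt x+1}{\sqrt x-1}
\end{equation}
such that
\begin{equation}\label{eq:ratio}
C_k(1/z,\vec{J},\vec{e}_0)^2\ge1+\frac{1-xq^2}{x-1}\qquad(k=1,\dots,d).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: The matrix.} Define $a_j>0$ by $a_0^2=x/(x-1)$ and $a_j^2=x^j$ for $1\le j\le d$. Then
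\begin{equation}\label{eq:sum}
\sum_{i<k}a_i^2=\frac{x^k}{x-1}\qquad(1\le k\le d+1).
\end{equation}
Let $g_j=q^{-j}/(1-q)$ for $0\le j<d$, and let $g_d=q^{-d}$. Define the symmetric matrix $\vec{J}$ by its quadratic form,
\[
\vec{v}^\T\vec{J}\vec{v}=\sum_{j=0}^dg_j(\phi_j-\phi_{j+1})^2,\qquad\phi_j:=v_j/a_j\ \ (j\le d),\quad\phi_{d+1}:=0.
\]
It is positive definite and tridiagonal, with negative entries next to the diagonal. So it is its own Lanczos matrix for $\vec{b}=\vec{e}_0$, with $M=d+1$. The inverse of the difference map $(\phi_j)\mapsto(\phi_j-\phi_{j+1})$ is the upper triangular matrix of ones. Therefore
\[
[\vec{J}^{-1}]_{ij}=a_ia_j\sum_{l=\max(i,j)}^d\frac1{g_l}=a_ia_j\,q^{\max(i,j)}.
\]

\emph{Step 2: The ratio.} By Lemma~\ref{lem:error}, whose proof does not use the scaling of the spectrum, the error at step $k$ is a multiple of $\vec{J}^{-1}\vec{e}_k$. With \eqref{eq:sum} this gives
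\[
C_k^2-1=\frac{q^{2k}\sum_{i<k}a_i^2}{\sum_{j=k}^d(xq^2)^j}\ge\frac{1-xq^2}{x-1}.
\]

\emph{Step 3: The condition number.} We have $(\phi_j-\phi_{j+1})^2\le(1+q^{1/2})\phi_j^2+(1+q^{-1/2})\phi_{j+1}^2$. Also $g_j\le q^{-j}/(1-q)$ and $a_j^2\ge x^j$ for all $j$. Hence
\[
\vec{v}^\T\vec{J}\vec{v}\le\frac{(1+\sqrt q)^2}{1-q}\sum_{j=0}^dq^{-j}\phi_j^2\le(qx)^{-d}\,\frac{1+\sqrt q}{1-\sqrt q}\,\|\vec{v}\|_2^2.
\]
The matrix $\vec{J}^{-1}$ has positive entries, so its largest eigenvalue is at most $\max_i(\vec{J}^{-1}\vec{v})_i/v_i$ for any positive vector $\vec{v}$. Take $v_j=a_jx^{-j/2}$. Using $q\le1/x$ and $a_0^2\le\sqrt x/(\sqrt x-1)$,
\[
\frac{(\vec{J}^{-1}\vec{v})_i}{v_i}\le x^{-i/2}\Big(a_0^2+\sum_{j=1}^ix^{j/2}\Big)+\sum_{j>i}x^{(i-j)/2}\le\frac{\sqrt x}{\sqrt x-1}+\frac1{\sqrt x-1}.
\]
The product of the two bounds is \eqref{eq:cond}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
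It suffices to find a suitable $\vec{J}$ with $\kappa(\vec{J})\le\kappa$. Indeed, $\vec{A}=\vec{J}\oplus[\kappa\lambda_{\min}(\vec{J})]$ then has condition number exactly $\kappa$, and with $\vec{b}=\vec{e}_0$ it has the same optimality ratios.

(a) Take $q=1/x=\rho^2$. The right side of \eqref{eq:cond} is $((1+\rho)/(1-\rho))^2=\kappa$, and the right side of \eqref{eq:ratio} is $1+\rho^2$.

(b) Let $s>0$ solve $s(s+1/d)=64/\kappa$, and take $x=e^s$ and $q=e^{-s-1/d}$. Then $s^2\le s^2d\le64d/\kappa\le0.064$. In particular $s<0.253$ and $e^{-2s}>0.6$. Since $\coth u\le1+1/u$, \eqref{eq:cond} gives
\[
\kappa(\vec{J})\le e\,\coth\frac{s+1/d}4\,\coth\frac s4\le\frac{e\,(5+s)(4+s)}{s(s+1/d)}\le\frac{64}{s(s+1/d)}=\kappa.
\]
Put $R:=1/(sd)$. We use \eqref{eq:ratio} together with the inequalities $e^{-s}\ge1-s=1-s^2dR$, $\ 1-e^{-2/d}\ge2/(d+2)\ge2/(3d)$ and $e^s-1\le se^s$. For $1\le k\le d$ they give
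\[
C_k^2-1\ge e^{-s}+\frac{e^{-s}(1-e^{-2/d})}{e^s-1}\ge1+\Big(\frac23e^{-2s}-s^2d\Big)R\ge1+\frac R3.
\]
With $X:=\sqrt\kappa/(8d)$, the equation for $s$ reads $R^2=X^2(1+R)$, so $R\ge X+X^2/2$. Therefore
\[
C_k^2\ge2+\frac X3+\frac{X^2}6\ge\Big(\sqrt2+\frac X9\Big)^2=\Big(\sqrt2+\frac{\sqrt\kappa}{72d}\Big)^2.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:residual}
The instance in part (a) also justifies the claim about $\alpha=2$ in Remark~\ref{rem:norms}. For $f(z)=1/z$, the $\vec{A}^2$-norm of the error is the norm of the residual. For Lanczos-FA this is $1/u_k(0)=a_0/a_k$. The smallest residual norm over $\Kry_k$ is $(\sum_{j\le k}u_j(0)^2)^{-1/2}$; see \cite[(2.3)]{CM}. By \eqref{eq:sum}, the ratio of the two is
\[
\sqrt{\frac x{x-1}}=\frac1{\sqrt{1-\rho^2}}=\frac12\big(\kappa^{1/4}+\kappa^{-1/4}\big)
\]
at every step $k=1,\dots,d$, however large $d$ is.
\end{remark}

\section*{AI statement}

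The proofs and text of this paper were produced by an AI system. No numerical experiments were run.

\end{document}
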